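# A dichotomy for the special basis problem with restricted supplies and demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murty proved that finding a cheapest feasible basis containing one specified variable is NP-hard, using transportation problems with very large supplies and demands. We determine how far these numbers can be restricted. Let all supplies and demands belong to a fixed set $D$ with greatest common divisor $g$, and let the costs be arbitrary integers written in binary. If $D\subseteq\{g,2g\}$, the problem is solvable in strongly polynomial time, and the convex hull of its candidate solutions has an extended formulation of polynomial size. For every other $D$, such as $\{1,3\}$, the problem is NP-hard, and the largest extension complexity of this hull over arrays with at most $N$ rows and columns in all is $2^{\Theta(N)}$.

*Keywords.* Transportation problem, feasible basic set, NP-hard problem, extension complexity.

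## 1. Introduction

Our subject is the balanced transportation problem

$$
\begin{aligned}
\text{minimize}\quad & cx=\sum_{i,j}c_{ij}x_{ij},\\
\text{subject to}\quad & \sum_j x_{ij}=a_i \quad (i=1,\dots,m),\\
& \sum_i x_{ij}=b_j \quad (j=1,\dots,n),\\
& x\ge 0,
\end{aligned}\tag{1}
$$

with positive integer supplies and demands, and integer costs written in binary. Rows and columns are called *lines*, and the supply or demand of a line is its *amount*. Put $N=m+n$. A feasible basic set of cells is priced at the cost of its basic feasible solution (BFS).

**Problem 1.1.** Given (1) and a cell $(p,q)$, find a feasible basic set that contains $(p,q)$ and has least cost.

Call a BFS *admissible* if it arises from a basic set containing $(p,q)$, and let $Q$ be the convex hull of the admissible BFSs. This polytope does not depend on $c$. Its *extension complexity* $\operatorname{xc}(Q)$ is the least number of facets of a polytope that can be mapped affinely onto $Q$.

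Murty [8] proved Problem 1.1 NP-hard by writing the numbers of a partition problem as demands. Angulo, Ahmed, Dey and Kaibel [1] studied the related problem of optimizing over the vertices outside one face of a polytope. They proved NP-hardness and a superpolynomial bound on extension complexity by means of a knapsack constraint, and showed that their problem is easy for 0–1 polytopes with a totally unimodular description. These hardness proofs depend on large numbers in the constraints. We show that amounts 1 and 3 suffice, that amounts 1 and 2 do not, and that this distinction decides every set of amounts.

**Theorem 1.2.** *Fix a nonempty set $D$ of positive integers with greatest common divisor $g$, and consider the instances of Problem* 1.1 *with all amounts in $D$.*

(a) *If $D\subseteq\{g,2g\}$, the problem is solvable in strongly polynomial time, and $\operatorname{xc}(Q)=O(mnN)$.*

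(b) *Otherwise the problem is NP-hard. Under the exponential time hypothesis (ETH), it cannot be solved in time $2^{o(N)}$ times a polynomial in the input length. Unconditionally, for all large $N$ some instance with at most $N$ lines has $\operatorname{xc}(Q)\ge 2^{\Omega(N)}$.*

The exponents in (b) are best possible up to constant factors, by fact (ii) in Section 3. The lower bounds also hold when supplies and demands are restricted separately.

**Theorem 1.3.** *Fix sets $A,B$ of positive integers, let $g=\gcd(A\cup B)$, and suppose that each of $A,B$ has an element at least $3g$. Then all conclusions of Theorem* 1.2(b) *hold for the instances with supplies in $A$ and demands in $B$.*

For example, Problem 1.1 is NP-hard when every supply is 3 and every demand is 4. Our reduction uses costs with $\Theta(N)$ bits, so we do not claim strong NP-hardness.

The reduction sends two paths in opposite directions through a chain of switches. This idea is due to Fortune, Hopcroft and Wyllie [4]. The obstacle here is that three units of flow saturate a node, and a saturated node no longer connects the paths that meet at it. We design a switch, and costs for it, that rule out such saturation. A threshold between demands 2 and 3 is also known for a different problem, transportation with a permutable demand vector [6].

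## 2. The paired matching problem

The input is a bipartite multigraph with sides $X,Y$ of equal size $h$, together with $k\ge1$ disjoint pairs of edges $\{e_i^0,e_i^1\}$, $i=1,\dots,k$. No two unpaired edges are parallel. A perfect matching is *proper* if it contains at most one edge of each pair. Let $R$ be the convex hull of the incidence vectors of the proper perfect matchings.

**Problem 2.1.** Decide whether there is a proper perfect matching.

Matching with such conflicts is known to be NP-hard [3], [5, Problem GT55]. We need instances of linear size, so we give the constructions.

**Lemma 2.2.** (a) *From a* 3*-CNF formula with $\mu$ clauses one can build in polynomial time an instance with $h+k=O(\mu)$ that has a proper perfect matching iff the formula is satisfiable.*

(b) *For every even $r\ge2$ there is an instance with $h=2r$ and $k=r$ for which a face of $R$ maps linearly onto the perfect matching polytope of the complete graph $K_r$.*

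**Proof.** (a) For a variable with $t\ge1$ occurrences, take a cycle of length $2t+2$ and label its edges alternately true and false. For a clause, take two new nodes joined by one edge for each of its literals. Pair each literal edge with its own edge of the variable's cycle, labelled with the value that falsifies the literal. A perfect matching selects a value for each variable and a literal in each clause. It is proper exactly when all selected literals are true.

(b) Let $X=\{\sigma_v,\sigma'_v: 1\le v\le r\}$ and $Y=\{\tau_v,\tau'_v:1\le v\le r\}$. The unpaired edges are $\sigma_v\tau_w$ and $\sigma'_v\tau'_w$ for $v\ne w$. The pairs are $\{\sigma_v\tau'_v,\ \sigma'_v\tau_v\}$.

The perfect matchings that use exactly one edge of every pair span a face of $R$. Given one of them, let $V$ be the set of those $v$ for which it uses $\sigma'_v\tau_v$. Its edges of the form $\sigma_v\tau_w$ define a bijection from $V$ to the complement of $V$. Hence adding the coordinates of $\sigma_v\tau_w$ and $\sigma_w\tau_v$, for each $\{v,w\}$, yields the incidence vector of a perfect matching of $K_r$.

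Every perfect matching of $K_r$ is obtained in this way. For each of its edges $\{v,w\}$ with $v<w$, take $\sigma_v\tau_w$, $\sigma'_w\tau'_v$, $\sigma'_v\tau_v$ and $\sigma_w\tau'_w$. □

## 3. The transportation model

Regard the cells of (1) as the edges of the complete bipartite graph on the lines. For a feasible $x$, let $G(x)$ be the graph of the positive cells other than $(p,q)$. We say that $x$ *separates* if row $p$ and column $q$ lie in different components of $G(x)$. We use three facts.

(i) The basic sets are the spanning trees. A feasible solution is a BFS iff its positive cells form a forest, and its entries are then multiples of every common divisor of the amounts. Since every forest extends to a spanning tree, a BFS is admissible iff it separates. An admissible BFS always exists: start the northwest corner rule at $(p,q)$.

(ii) For a set $S$ of lines with $p\in S$ and $q\notin S$, let $F_S$ be the face of the feasible region on which all cells other than $(p,q)$ with exactly one end in $S$ vanish. The separating solutions form the union of these faces. So all vertices of $F_S$ are admissible, and
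$$Q=\operatorname{conv}\bigcup_S F_S.$$
In particular, every separating solution lies in $Q$. Also, Problem 1.1 reduces to $2^{N-2}$ transportation problems, and $\operatorname{xc}(Q)\le 2^{N-2}(mn+1)$ by (iii).

(iii) Passing to a face or an affine image does not increase extension complexity. For polytopes $P_1,\dots,P_t$ we have $\operatorname{xc}(\operatorname{conv}\bigcup_l P_l)\le\sum_l(\operatorname{xc}(P_l)+1)$; see [2] and [1, Lemma 4].

Given an instance of Problem 2.1, we first build a directed network. Its *sources* are $p$, $q'$ and the nodes of $X$. Its *sinks* are $q$, $p'$ and the nodes of $Y$. Its *inner nodes* are $z_i^s,u_i^s,w_i^s$ for $1\le i\le k$ and $s\in\{0,1\}$. The arcs are listed in Table 1, where $s,t$ range over $\{0,1\}$ and an edge $\sigma\tau$ has $\sigma\in X$, $\tau\in Y$.

**Table 1**

| Class | Arcs | Cost of each arc |
|---|---|---|
| $E_1$ | $p\to z_1^s,\quad z_1^s\to q$ | $3^{2k}$ |
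| $E_{2i}$, $1\le i\le k$ | $z_i^s\to u_i^s,\quad w_i^s\to z_i^{1-s}$ | $3^{2k+1-2i}$ |
| $E_{2i+1}$, $1\le i<k$ | $u_i^s\to z_{i+1}^t,\quad z_{i+1}^t\to w_i^s$ | $3^{2k-2i}$ |
| $E_{2k+1}$ | $u_k^s\to p',\quad q'\to w_k^s$ | $1$ |
| Route of a paired edge $e_i^s=\sigma\tau$ | $\sigma\to u_i^s\to w_i^s\to\tau$ | $0$ |
| Route of an unpaired edge $\sigma\tau$ | $\sigma\to\tau$ | $0$ |

Thus each arc of $E_j$ costs $3^{2k+1-j}$. Put

$$K=2\sum_{j=1}^{2k+1}3^{2k+1-j}=3^{2k+1}-1 .$$

The transportation model has a row of supply 1 for each source and a column of demand 1 for each sink. Each inner node has both a row of supply 3 and a column of demand 3. The array is balanced, with $m=n=h+6k+2$.

For each arc $v\to v'$, the cell $(v,v')$ has the cost of that arc. For each inner node $v$, the cell $(v,v)$ has cost 0. All remaining cells are called *closed* and cost $K+1$. The specified cell is $(p,q)$, which is closed.

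A feasible $x$ that vanishes on the closed cells is a flow in the network. Each source emits one unit and each sink absorbs one unit. At an inner node $v$, inflow and outflow both equal $3-x_{vv}$. We call this number the *load* of $v$.

Call a directed path *live* if all its arcs carry positive flow and all inner nodes on it, including its ends if they are inner, have load at most 2. Load at most 2 means $x_{vv}>0$, so the row and the column of $v$ are adjacent in $G(x)$. Therefore

$$\text{if } x \text{ separates, there is no live path from } p \text{ to } q. \tag{2}$$

Define a linear map $\pi$ with one coordinate for each edge of the matching instance. The coordinate of $e_i^s$ is the flow on $u_i^s\to w_i^s$. The coordinate of an unpaired edge is the flow on its arc.

**Theorem 3.1.** *In this model $cx\ge K$ for all $x\in Q$, and $\pi$ maps the face $\{x\in Q: cx=K\}$ onto $R$. In particular, the optimum value in Problem* 1.1 *is $K$ iff a proper perfect matching exists.*

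**Proof.** Let $x$ be an admissible BFS with $cx\le K$. We show that $cx=K$ and that $\pi(x)$ is the incidence vector of a proper perfect matching.

By (i), $x$ is integral and separates. It vanishes on the closed cells, since one unit there costs more than $K$. Let $f_j$ be the total flow on $E_j$. Then

$$f_1=\dots=f_{j-1}=2\quad\Longrightarrow\quad f_j\le2. \tag{3}$$

Indeed, after paying for $E_1,\dots,E_{j-1}$, the part of $K$ that remains is $3^{2k+2-j}-1$. This is less than the cost of three units on $E_j$.

We prove by induction on $i=0,\dots,k$ that there are nodes $u_i,w_i$ with the following properties. Here $u_0=p$ and $w_0=q$, while for $i\ge1$ we have $u_i=u_i^{s_i}$ and $w_i=w_i^{s_i}$ for some $s_i\in\{0,1\}$.

(a) $f_1=\dots=f_{2i+1}=2$, and the flow on $E_{2i+1}$ consists of one unit leaving $u_i$ and one unit entering $w_i$.

(b) There are live paths from $p$ to $u_i$ and from $w_i$ to $q$.

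(c) If $i\ge1$, the route of $e_i^{s_i}$ carries no flow, and the three arcs of the route of $e_i^{1-s_i}$ carry equal flows.

For $i=0$, (a) holds because $p$ emits one unit and $q$ absorbs one unit, and the paths in (b) have no arcs.

Let $i\ge1$. The unit leaving $u_{i-1}$ on $E_{2i-1}$ enters some $z_i^s$, and the unit entering $w_{i-1}$ comes from some $z_i^t$. By (3), $f_{2i}\le2$. Each of $z_i^0,z_i^1$ receives at most one unit and sends at most one unit on $E_{2i-1}$. To have load 3, it would have to receive at least two units and send at least two units on $E_{2i}$, which is impossible. Both loads are therefore at most 2. If $t=s$, the two live paths would join into one from $p$ to $q$, contrary to (2). Hence $t=1-s$.

Conservation at $z_i^s$ now forces at least one unit on $z_i^s\to u_i^s$. Conservation at $z_i^{1-s}$ forces at least one unit on $w_i^s\to z_i^{1-s}$. So $f_{2i}=2$, and these two units are the whole flow on $E_{2i}$. Set $s_i=s$.

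Write $e_i^s=\sigma\tau$. Let $\alpha$ be the flow on $\sigma\to u_i^s$, and $\beta$ the flow on $w_i^s\to\tau$. Both are at most 1, because $\sigma$ and $\tau$ have amount 1. The inflow of $u_i^s$ is $1+\alpha\le2$, and the outflow of $w_i^s$ is $1+\beta\le2$. The two live paths therefore extend to these nodes, which proves (b). By (2), the arc $u_i^s\to w_i^s$ carries no flow.

It follows that $u_i^s$ sends $1+\alpha$ units on $E_{2i+1}$, and that $w_i^s$ receives $1+\beta$ units on other arcs of $E_{2i+1}$. Since $f_{2i+1}\le2$ by (3), we get $\alpha=\beta=0$, and (a) holds. Finally, no flow on $E_{2i}\cup E_{2i+1}$ touches $u_i^{1-s}$ or $w_i^{1-s}$. Conservation at these two nodes completes the proof of (c), and with it the induction.

By (a) with $i=k$, we have $cx=K$. By (c), the flow is constant along every route. Each node of $X\cup Y$ has amount 1, so $\pi(x)$ is the incidence vector of a perfect matching. This matching omits every $e_i^{s_i}$, so it is proper.

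Conversely, let $M$ be a proper perfect matching, and choose $s_i$ with $e_i^{s_i}\notin M$ for each $i$. Send one unit along the route of every edge of $M$, and one unit along each of the paths

$$p\to z_1^{s_1}\to u_1^{s_1}\to z_2^{s_2}\to\cdots\to z_k^{s_k}\to u_k^{s_k}\to p',$$

$$q'\to w_k^{s_k}\to z_k^{1-s_k}\to w_{k-1}^{s_{k-1}}\to\cdots\to w_1^{s_1}\to z_1^{1-s_1}\to q .$$

These $h+2$ paths are node-disjoint. Put $x_{vv}=2$ for the inner nodes on them and $x_{vv}=3$ for the other inner nodes. Then $x$ is feasible and costs $K$.

Each of the $h+2$ paths gives a component of $G(x)$ that is itself a path. Each unused inner node gives a component consisting of one cell. Thus $G(x)$ is a forest with $p$ and $q$ in different components. By (i), $x$ is an admissible BFS, and $\pi(x)$ is the incidence vector of $M$. □

## 4. Other supplies and demands

Let $A,B,g$ be as in Theorem 1.3. A *row gadget of size $t>0$* is a tree of cells, rooted at a row, with a positive flow on each of its cells. Its rows have supplies in $A$ and its columns have demands in $B$. The flow meets the amount of every line exactly, except that the root has $t$ units left over. Column gadgets are defined symmetrically.

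**Lemma 4.1.** *There are row gadgets and column gadgets of sizes $g$, $2g$ and $3g$.*

**Proof.** Let $A^*$ and $B^*$ be the sets of integer sizes of row and column gadgets. A single line is a gadget, so $A\subseteq A^*$ and $B\subseteq B^*$.

Take $a\in A^*$ and $b\in B^*$, and join the roots of the two gadgets by a cell carrying $\min(a,b)$. This shows that $a-b\in A^*$ if $a>b$, and that $b-a\in B^*$ if $b>a$. Hence $A^*$ and $B^*$ have the same least element $d$, since otherwise the larger of the two minima could be reduced.

Subtracting $d$ repeatedly from any $a\in A^*$ leads, within $A^*$, to a number in $\{1,\dots,d\}$. That number must be $d$. So $d$ divides $a$, and all positive multiples of $d$ up to $a$ belong to $A^*$. The same holds for $B^*$. In particular $d$ divides $g$. Since both sets have an element at least $3g$, both contain $g$, $2g$ and $3g$. □

**Proof of Theorem 1.3.** Multiply all amounts in the model of Section 3 by $g$. Replace each line by the root of its own gadget of the corresponding type and size. Cells between roots keep their costs, and the tree cells of the gadgets cost 0. All other new cells are closed and cost $K+1$.

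The new array is balanced, with supplies in $A$ and demands in $B$. Since $A$ and $B$ are fixed, it has $O(h+k)$ lines. Its costs have $O(k)$ bits.

By (i), the entries of every BFS are multiples of $g$. A BFS of cost at most $gK$ therefore vanishes on the closed cells. Its flow in each gadget is then the prescribed one, as is seen by removing leaves other than the root one at a time. A gadget is attached only at its root, so it creates no cycle and no connection between other lines.

Consequently, restriction to the roots followed by division by $g$ is a bijection from the admissible BFSs of cost at most $gK$ in the new array to those of cost at most $K$ in the old one. By Theorem 3.1, the new optimum value is $gK$ iff a proper perfect matching exists, and a face of the new polytope $Q$ maps linearly onto $R$.

With Lemma 2.2(a), this is a polynomial reduction from 3-SAT with $\mu$ clauses to Problem 1.1 with $O(\mu)$ lines. This proves NP-hardness. It also proves the time bound, because under ETH 3-SAT has no algorithm running in time $2^{o(\mu)}$ [7].

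With Lemma 2.2(b) and (iii), we obtain for every even $r$ an instance with $O(r)$ lines for which $\operatorname{xc}(Q)$ is at least the extension complexity of the perfect matching polytope of $K_r$. Rothvoss [9] proved that the latter is $2^{\Omega(r)}$. □

If $D\not\subseteq\{g,2g\}$, then $D$ has an element at least $3g$. So Theorem 1.2(b) is the case $A=B=D$.

**Remark 4.2.** In the solutions of cost $K$ above, the specified cell is basic at value zero. The lower bounds of Theorem 1.3 remain true if only BFSs with $x_{pq}>0$ are allowed and $Q$ is replaced by their convex hull.

To see this, raise the amounts of $p$ and $q$ in Section 3 to 2. A BFS with $x_{pq}>0$ and cost at most $2K+1$ has $x_{pq}=1$ and uses no other closed cell. Deleting that unit gives an admissible BFS of the original model with cost at most $K$, and this step is reversible. The proof above then applies with threshold $2K+1$ and gadgets of size $2g$ at $p$ and $q$.

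## 5. Supplies and demands at most two

It remains to prove Theorem 1.2(a). After division by $g$, all amounts are 1 or 2.

Call a feasible solution *exceptional* if $x_{pj}=2$ for some $j\ne q$, or $x_{iq}=2$ for some $i\ne p$. Such a cell is a whole component of $G(x)$, so exceptional solutions separate. They form a union of at most $N-2$ faces of the feasible region.

For the remaining solutions we use one assignment problem. It is based on the familiar splitting of a bipartite graph of maximum degree two into two matchings. Make as many copies of each line as its amount, and permit colours to the copies by the following rules.

(a) Every copy of $p$ is permitted red only. Every copy of $q$ is permitted blue only.

(b) For any other line of amount 2, one copy is permitted red only and the other blue only.

(c) For any other line of amount 1, its copy is permitted both colours.

Join a copy of row $i$ to a copy of column $j$ if they share a permitted colour, or if $(i,j)=(p,q)$. Let $Z$ be the perfect matching polytope of this bipartite graph; it may be empty. Let $\rho$ be the linear map that adds up, for each cell, the variables of the edges between copies of its two lines. Then $\rho$ maps $Z$ into the feasible region of (1).

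**Lemma 5.1.** *The image under $\rho$ of every perfect matching separates. Every admissible BFS that is not exceptional is such an image.*

**Proof.** Let $x$ be the image of a perfect matching. Give each matching edge outside cell $(p,q)$ a colour permitted at both its ends. Suppose that $G(x)$ contains a path from $p$ to $q$. Its length is odd and at least 3. Each interior line has amount 2, and its two cells on the path carry one unit each. By (b), the colours alternate along the path, so the first and last cells have the same colour. This contradicts (a).

Now let $x$ be an admissible BFS that is not exceptional. Each component of $G(x)$ is either a single cell of value 2 avoiding $p$ and $q$, or a path, possibly without cells, whose cells all have value 1. Colour the units of $G(x)$ as follows.

- A cell of value 2 gets one red unit and one blue unit.
- On the path containing $p$, the cells at $p$ are red, and the colours alternate moving away from $p$.
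- On the path containing $q$, the cells at $q$ are blue, and the colours alternate moving away from $q$.
- On every other path the colours alternate.

These rules are consistent because $p$ and $q$ lie in different components. Every line of amount 2 other than $p,q$ meets one unit of each colour. We can therefore assign the units at each line to distinct copies that permit their colours. Exactly $x_{pq}$ copies of each of $p$ and $q$ are left, and we match them to one another. The result is a perfect matching with image $x$. □

**Proof of Theorem 1.2(a).** By Lemma 5.1 and (ii), $Q$ is the convex hull of $\rho(Z)$ and the exceptional faces. The polytope $Z$ is described by equations and at most $4mn$ nonnegativity constraints, and each exceptional face by equations and at most $mn$ of them. So (iii) gives $\operatorname{xc}(Q)=O(mnN)$.

Minimizing $cx$ over $\rho(Z)$ is an assignment problem of order at most $N$. So is minimizing it over an exceptional face, after the remaining lines are split into unit copies. Hence at most $N-1$ assignment problems yield an integral separating solution $x$ that minimizes $cx$ over $Q$.

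While $G(x)$ contains a cycle, shift flow around it, in a direction that does not raise the cost, until a cell vanishes. This preserves separation and takes at most $mn$ steps. The positive cells and $(p,q)$ then form a forest, and any spanning tree containing this forest solves Problem 1.1. All steps take strongly polynomial time. □

This completes the classification for a common set of amounts. For separate sets $A,B$ with $g=\gcd(A\cup B)$, the problem is also easy if one of them is $\{g\}$. If $A=\{g\}$, say, every row has just one positive cell in any BFS, so every BFS is admissible. The only case not decided here is that one set has largest element $2g$ and the other has an element at least $3g$. We also leave open whether Problem 1.1 is strongly NP-hard when all supplies and demands are bounded by a constant.

## References

[1] G. Angulo, S. Ahmed, S.S. Dey and V. Kaibel, Forbidden vertices, Math. Oper. Res. 40 (2015) 350–360; arXiv:1309.2545.

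[2] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[3] A. Darmann, U. Pferschy, J. Schauer and G.J. Woeginger, Paths, trees and matchings under disjunctive constraints, Discrete Appl. Math. 159 (2011) 1726–1735.

[4] S. Fortune, J. Hopcroft and J. Wyllie, The directed subgraph homeomorphism problem, Theoret. Comput. Sci. 10 (1980) 111–121.

[5] M.R. Garey and D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness (Freeman, San Francisco, CA, 1979).

[6] M. Hujter, B. Klinz and G.J. Woeginger, A note on the complexity of the transportation problem with a permutable demand vector, Math. Methods Oper. Res. 50 (1999) 9–16.

[7] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[8] K.G. Murty, On the complexity of a special basis problem in LP, Discrete Appl. Math. 47 (1993) 181–185.

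[9] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.
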